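# Gradient Guarantees for a Learned Differential Entropy Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The KNIFE estimator of differential entropy (DE) fits a Gaussian mixture by maximum likelihood. It is trained to give the right value, but a neural network only receives its gradient. We ask whether this gradient is right, and show that it is, because the bandwidths are learned. For every density with finite variance and Fisher information, the gradient error at any stationary point is bounded by a function of the bias that vanishes with the bias. The bound has absolute constants, involves neither the number of kernels nor their widths, and has the optimal exponent for Sobolev smoothness up to two. With a frozen bandwidth the conclusion can fail, even at a global optimum. We also prove a conservation law: when the data follow the gradient of a continually refitted KNIFE, its bias stays exactly constant. Every change in entropy that it reports is then real, however poor the fit.

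## 1 Introduction

Information measures enter the training of neural networks through their gradients. Pichler et al. (2022) therefore require a DE estimator to be differentiable, tractable and able to follow a changing distribution. Their estimator, KNIFE, is the cross-entropy of a Gaussian mixture whose weights, centers and covariances are all learned.

An estimator used for training should have two further properties. Its gradient should be accurate whenever its value is **(G1)**. Following its gradient should change the true entropy, and not merely the estimation error **(G2)**. Neither is to be expected. A small ripple in a density barely affects the likelihood, but can dominate the gradient. And optimizing a learned proxy usually exploits its errors.

In this paper we prove both properties for KNIFE. They have a common cause: widening all Gaussian kernels at once runs the heat equation, so the training objective is stationary along the heat flow.

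### 1.1 Contributions

1. We show that the squared gradient error equals one derivative of the training objective, up to terms controlled by the bias (Theorem 2). This gives a necessary and sufficient condition for **(G1)**, which every stationary point of KNIFE satisfies.
2. We derive rates with optimal exponents (Corollary 3, Proposition 4), and show that learning only the centers and weights is not enough (Proposition 1).
3. We give a confidence bound for the value and the gradient of KNIFE trained on a finite sample (Theorem 5).
4. We prove that **(G2)** holds exactly, for any number of kernels, and bound the loss caused by a finite learning rate (Theorem 7). In the one-kernel model on the line, this property singles out the Gaussian kernel (Proposition 8).

### 1.2 Earlier Methods and Related Works

**Differentiable DE estimation.** KNIFE extends the estimators of Schraudolph (2004) and McAllester and Stratos (2020). The convergence theorem of Pichler et al. (2022) concerns the value of the Parzen–Rosenblatt estimator, and they leave estimation of the entropy gradient to future work. Li and Turner (2018) and Wen et al. (2020) bypass the value and estimate the score $\nabla\log p$ directly.

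**From densities to scores.** The closest results are those of Jiang and Zhang (2009) and Saha and Guntuboyina (2020); see also Ghosh et al. (2025). They bound the distance between the regularized scores of two Gaussian mixtures by their Hellinger distance. Both mixtures have the same bandwidth $w$, and the bound carries a factor $w^{-2}$. Wibisono et al. (2024) use this bound, with a prescribed bandwidth, to obtain rates for subgaussian densities with Hölder scores. Their rate is minimax up to logarithms for Lipschitz scores. Our inequality needs no bound on the bandwidths, no regularization and no logarithmic factor. It covers densities that vanish or have discontinuous scores. It can be read as a reverse log-Sobolev inequality; a different one, for low-complexity densities in Gaussian space, is due to Eldan and Ledoux (2019).

**Likelihood and score matching.** Score matching (Hyvärinen, 2005) was related to the heat flow by Lyu (2009), and compared with maximum likelihood by Koehler et al. (2022). Feng et al. (2024) show that score matching over log-concave densities gives an orthogonal projection of the true score, while maximum likelihood over that class generally gives something else. For Gaussian mixtures, we find that maximum likelihood does give a projection.

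**Tools.** The heat equation for Gaussian kernels is well known in mixture theory as a cause of weak identifiability (Ho and Nguyen, 2016). Moving particles along a score to produce diffusion goes back to Degond and Mustieles (1990). We also use an inequality of Lions and Villani (1995), whose proof we include.

## 2 The Gradient of KNIFE

### 2.1 Limitations of a Fixed Bandwidth

Let $X\sim p$ in $\mathbb R^d$. Throughout Section 2 we assume

$$\mathbb E|X|^2<\infty\qquad\text{and}\qquad \sqrt p\in W^{1,2}(\mathbb R^d).\tag{A}$$

Then $h(X)$ is finite, and so is the Fisher information $J(p)=\mathbb E|s(X)|^2$, where $s=\nabla\log p$. Write $\kappa_A$ for the density of $\mathcal N(0,A)$. KNIFE uses

$$q_\theta(x)=\sum_{m=1}^M u_m\kappa_{A_m}(x-b_m),\qquad \mathcal L(\theta)=-\mathbb E\log q_\theta(X),$$

where $\theta=(\mathbf A,\mathbf b,\mathbf u)$ and $\mathbf u$ is a probability vector. We call $\theta$ *stationary* if $\nabla_\theta\mathcal L=0$, with the weights parameterized by a softmax. The *bias* of a density $q$ is

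$$D=-\mathbb E\log q(X)-h(X)=\mathrm D_{\mathrm{KL}}(p\|q).$$

Move the data to $X+\epsilon v(X)$, where $v\in C_c^\infty$. The true entropy changes at rate $-\mathbb E[v\cdot s]$. Backpropagation through the estimator reports $-\mathbb E[v\cdot\hat s]$, where $\hat s=\nabla\log q$. Here and below, functions inside an expectation are evaluated at $X$. The supremum of the squared discrepancy over $\mathbb E|v|^2\le1$ is the Fisher divergence

$$F=\mathbb E|s-\hat s|^2,$$

which we call the *gradient error*. The condition $J(p)<\infty$ is unavoidable here, since otherwise $F=\infty$ for every finite Gaussian mixture.

A small bias does not imply a small gradient error, even when the centers and weights are optimal.

**Proposition 1.** *Let $p$ satisfy (A) and be supported in $[0,1]^d$, and let $c\in(0,\infty]$. There are bandwidths $w_M$ with the following property. If $A_m=w_M^2I$ is frozen and $(\mathbf b,\mathbf u)$ minimizes $\mathcal L$ globally, then $D\to0$ and $F\to c$ as $M\to\infty$.*

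All proofs are in the appendix.

### 2.2 Learned Bandwidths

Define

$$\tau=\mathbb E\Big[\frac{\Delta q}{q}\Big]=\mathbb E\big[\nabla\!\cdot\hat s+|\hat s|^2\big].$$

For $q=q_\theta$, the heat equation gives

$$\tau=-2\,\frac{\mathrm d}{\mathrm dt}\Big|_{t=0}\mathcal L(A_1+tI,\dots,A_M+tI,\mathbf b,\mathbf u).\tag{1}$$

Thus $\tau\le0$ says that widening all kernels does not improve the fit to first order. At a stationary point $\tau=0$, also when the covariances are restricted to be diagonal or equal. At a local minimum under the constraints $A_m\succeq w^2I$ we have $\tau\le0$. Starting from any $\theta$, minimizing over $t\ge0$ in (1) enforces $\tau\le0$ without increasing the bias.

Let $\widehat f$ be the unitary Fourier transform of $f=\sqrt p$, and put

$$\omega_p(t)=\int|\xi|^2\min\{1,t|\xi|^2\}\,|\widehat f(\xi)|^2\,\mathrm d\xi,\qquad \Omega_p(\epsilon)=\inf_{t>0}\Big\{\frac\epsilon t+\omega_p(t)\Big\}.$$

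By dominated convergence, $\omega_p(t)\to0$ as $t\to0$. Hence the nondecreasing function $\Omega_p$ tends to $0$ at $0$. Write $\mathsf H^2=\int(\sqrt p-\sqrt q)^2$, and recall that $\mathsf H^2\le D$.

**Theorem 2.** *Let $p$ satisfy (A). Let $q$ be a finite Gaussian mixture, or any smooth positive density with $|\nabla\log q|^2+\|\nabla^2\log q\|=O(1+|x|^2)$. With $R=\Omega_p(\mathsf H^2)$,*

$$|F-\tau|\le7\sqrt{FR}+38R.\tag{2}$$

*In particular,*

$$F\le2\tau+125\,\Omega_p(D).\tag{3}$$

**Corollary 3.** *Let $p$ satisfy (A).*

*(i) Along any sequence of finite Gaussian mixtures with $D\to0$, we have $F\to0$ if and only if $\limsup\tau\le0$. In particular, $F\to0$ if the mixtures are stationary.*

*(ii) If $S^2=\int|\xi|^{2\beta}|\widehat f|^2<\infty$ for some $\beta\in(1,2]$, then every mixture with $\tau\le0$ satisfies*

$$F\le250\,S^{2/\beta}D^{1-1/\beta}.$$

*(iii) If $p$ is positive and subgaussian with an $L$-Lipschitz score, then every mixture with $\tau\le0$ satisfies $F\le250\,dL\sqrt D$.*

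This establishes **(G1)**. Sequences with $D\to0$ and $\tau\le0$ exist for every $p$ satisfying (A), by Lemma 12 and the minimization over $t$ above. The exponent in (ii) cannot be improved, even for global minimizers.

**Proposition 4.** *Let $d=1$ and $\beta\in(1,2]$. There are densities $p_k$ with uniformly bounded $S$, and an absolute constant $c>0$, such that the following holds for each $M$ and all $k\ge k_0(M)$. Some $M$-kernel mixture has $D\le k^{-2\beta}$ and $\tau\le0$, but every $M$-kernel mixture has $F\ge c\,(k^{-2\beta})^{1-1/\beta}$.*

### 2.3 Convergence Analysis

Given $N$ i.i.d. samples, KNIFE minimizes $\widehat h(\theta)=-\frac1N\sum_n\log q_\theta(x_n)$. A variance floor is needed to keep this objective bounded below. Let $\Theta_{M,w}$ be the set of $M$-kernel parameters with $b_m\in[0,1]^d$ and $A_m\succeq w^2I$. Let $D^*_{M,w}$ be the infimum of the bias over this set.

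**Theorem 5.** *Let $p$ satisfy (A) and be supported in $[0,1]^d$. Let $M\le N$, $0<w\le1$ and $0<\delta<1$. For an absolute constant $C$, put*

$$\varepsilon=\frac{Cd^2}{w^4}\sqrt{\frac{Md^2\log(2dN/w)+\log(1/\delta)}{N}}.$$

*With probability at least $1-\delta$, every local minimizer of $\widehat h$ on $\Theta_{M,w}$ satisfies $F\le2\varepsilon+125\,\Omega_p(D)$, and every global minimizer satisfies*

$$|\widehat h-h(X)|\le D^*_{M,w}+\varepsilon,\qquad F\le2\varepsilon+125\,\Omega_p(D^*_{M,w}+2\varepsilon).$$

*Both bounds tend to zero if $M\to\infty$, $w\to0$ and $M\log N/(Nw^8)\to0$.*

No relation between $M$ and $w$ is imposed, so the floor may lie far below the spacing of the kernels. We do not claim that the dependence on $N$ is optimal.

### 2.4 Conditional Differential Entropy and Mutual Information

Suppose that the conditional densities $p_y$ of $X$ given $Y=y$ satisfy (A), and that $\mathbb EJ(p_Y)<\infty$. Fit a mixture to each, with $\tau_Y$ integrable. Averaging (3) gives, for every $t>0$,

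$$\mathbb EF_Y\le2\,\mathbb E\tau_Y+125\big(\mathbb ED_Y/t+\mathbb E\,\omega_{p_Y}(t)\big).$$

The conditional gradient is therefore consistent once $\mathbb ED_Y\to0$ and $\mathbb E\tau_Y\le0$. When a network outputs $\theta(y)$, the latter is a single scalar condition: first-order optimality of an offset $tI$ shared by all covariances. The gradient of the KNIFE estimator of mutual information is the difference of a marginal and a conditional gradient. Its squared error is at most $2F+2\,\mathbb EF_Y$.

## 3 Training with KNIFE

In this section neither a small bias nor finite Fisher information is required. Let $r_m(x)=u_m\kappa_{A_m}(x-b_m)/q_\theta(x)$, and consider the vector fields

$$\mathcal V_\theta=\Big\{\sum_{m=1}^Mr_m(x)\big(a_m+B_m(x-b_m)\big):a_m\in\mathbb R^d,\ B_m\in\mathbb R^{d\times d}\Big\}.$$

This space contains all affine fields. It also contains $\hat s=-\sum_mr_mA_m^{-1}(x-b_m)$.

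**Lemma 6.** *If $\mathbb E|X|^2<\infty$ and $\theta$ is stationary, then $\mathbb E[\nabla\!\cdot v+v\cdot\hat s]=0$ for all $v\in\mathcal V_\theta$. Under (A), $\hat s$ is therefore the orthogonal projection of $s$ onto $\mathcal V_\theta$ in $L^2(p)$.*

So KNIFE has the exact directional derivative along its own gradient. To use this, we model training by an encoder that can move each point freely:

$$\dot X_t=-\lambda\,\nabla\log q_{\theta_t}(X_t).\tag{4}$$

The estimated entropy is increased for $\lambda>0$ and decreased for $\lambda<0$. Let $D_t$ be the bias of $q_{\theta_t}$ for $X_t$.

**Theorem 7.** *Let $X_0$ have finite variance and finite DE. Let $\theta_t$, $t\in[0,T]$, be a measurable path in a compact set of parameters with positive weights and positive definite covariances.*

*(a) Suppose that either $\theta_t$ is Lipschitz in $t$ and stationary for $X_t$ at all times, or $\theta_t$ is a global minimizer for $X_t$ at all times. Then, along (4),*

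$$D_T=D_0,\qquad h(X_T)-h(X_0)=\lambda\int_0^T\mathbb E|\nabla\log q_{\theta_t}(X_t)|^2\,\mathrm dt.$$

*The equality $D_T=D_0$ also holds along any flow $\dot X_t=v_t(X_t)$, where $v_t\in\mathcal V_{\theta_t}$ has bounded measurable coefficients.*

*(b) Suppose instead that (4) runs simultaneously with $\dot\theta_t=-\eta\nabla_\theta\mathcal L$, where $\eta>0$ and the covariances carry the Frobenius metric. Then, from any initialization,*

$$D_T\le D_0+\lambda^2MdT/\eta.$$

This establishes **(G2)**. Since $\mathcal V_\theta$ contains the affine fields, part (a) allows an additional quadratic loss. The theorem also covers the uniform and triangle distributions tested by Pichler et al. (2022), whose Fisher information is infinite.

For another kernel, the same calculation shows that the bias at a stationary point changes at rate $\lambda\tau$; see (8). This rate need not vanish.

**Proposition 8.** *Let $\kappa$ be a positive Schwartz density on $\mathbb R$ with $(\log\kappa)''$ bounded, and consider the model $\sigma^{-1}\kappa((x-b)/\sigma)$. If $\kappa$ is not Gaussian, there is a density $p$ satisfying (A) for which $(b,\sigma)=(0,1)$ is stationary and $\tau\ne0$.*

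## 4 Concluding Remarks

The learned covariances of KNIFE are what make its gradient reliable. One of their optimality conditions turns an accurate value into an accurate gradient. The same condition prevents the data from exploiting the estimator's errors.

The results have limits. They do not say that optimization finds a mixture with small bias. A finite network need not move its outputs within $\mathcal V_\theta$, in which case Theorem 2 applies but Theorem 7 does not. We also do not know whether full stationarity gives the exponent $1-1/\beta$ for $\beta>2$.

# Appendix

We first record some growth bounds. Since $\nabla r_m=-r_m\big(A_m^{-1}(x-b_m)+\hat s\big)$, every $v\in\mathcal V_\theta$, including $\hat s$, satisfies

$$|v(x)|^2+\|\nabla v(x)\|\le C(1+|x|^2).\tag{5}$$

The functions $\log q_\theta$ and $\nabla_\theta\log q_\theta$ also grow at most quadratically. These bounds are locally uniform in $\theta$ and in the coefficients of $v$. They justify differentiating $\mathcal L$ under the expectation.

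## A Bounding the Gradient Error

In this section, norms and inner products are those of $L^2(\mathbb R^d)$. Put $f=\sqrt p$ and $U=2\nabla f-f\hat s$. Since $\nabla f=0$ almost everywhere on $\{f=0\}$, we have $F=\|U\|^2$. The proof of Theorem 2 rests on three lemmas.

**Lemma 9.** $F-\tau=2\langle\nabla f,U\rangle$.

*Proof.* By (A) and the growth assumption on $q$, the field $p\hat s$ belongs to $W^{1,1}$. Its divergence integrates to zero, so

$$\langle f\hat s,U\rangle=\int\nabla p\cdot\hat s-\int p|\hat s|^2=-\tau.$$

Substitute this in $F=\langle2\nabla f-f\hat s,U\rangle$. ∎

**Lemma 10.** *For $t>0$, let $g=f*\kappa_{2tI}$. Each of $\|\nabla(f-g)\|^2$, $\|f-g\|^2/t$ and $t\|\Delta g\|^2$ is at most $\omega_p(t)$. Moreover, $\big\||\nabla g|^2/g\big\|\le3\|\Delta g\|$.*

*Proof.* We have $\widehat g=e^{-y}\widehat f$ with $y=t|\xi|^2$. Each of $(1-e^{-y})^2$, $(1-e^{-y})^2/y$ and $ye^{-2y}$ is at most $\min\{1,y\}$. Plancherel's theorem gives the first three bounds.

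The last bound is the Lions–Villani inequality. The function $g$ is positive, and all its derivatives lie in $L^2\cap L^\infty$. For $\epsilon>0$, let $K=\int|\nabla g|^4/(g+\epsilon)^2$, which is finite. Integrating the divergence of $|\nabla g|^2\nabla g/(g+\epsilon)$ gives

$$K=\int\frac{|\nabla g|^2\Delta g+2\,\nabla g^\top\nabla^2g\,\nabla g}{g+\epsilon}\le\sqrt K\,\big(\|\Delta g\|+2\|\nabla^2g\|\big).$$

With the Frobenius norm on matrices, $\|\nabla^2g\|=\|\Delta g\|$ by Plancherel's theorem. Let $\epsilon\downarrow0$. ∎

**Lemma 11.** *Let $z$ be $\log(f/\sqrt q)$ clipped to $[-1,1]$, and let $G=\{|z|<1\}$. Then $zf\in W^{1,2}$, and*

$$\|zf\|\le2\mathsf H,\qquad U\mathbf 1_G=2\nabla(zf)-2z\nabla f.$$

*Proof.* Let $y=f/\sqrt q$. For $0<y\le1$ we have $|z|\le1/y-1$. For $1\le y\le2$ we have $z\le y-1\le2(1-1/y)$. For $y\ge2$ we have $z\le1\le2(1-1/y)$. Hence $|zf|\le2|f-\sqrt q|$ everywhere.

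Next, $y\in W^{1,2}_{\rm loc}$, and $z$ is a Lipschitz, piecewise smooth function of $y$. The chain rule gives

$$f\nabla z=\mathbf 1_G\sqrt q\,\nabla y=\tfrac12U\mathbf 1_G.$$

Therefore $\nabla(zf)=z\nabla f+\frac12U\mathbf 1_G$, which lies in $L^2$. ∎

*Proof of Theorem 2.* Fix $t>0$, take $g$ and $z$ as above, and put $R_t=\mathsf H^2/t+\omega_p(t)$. By Lemmas 10 and 11,

$$\|zf\|\,\|\Delta g\|\le\mathsf H^2/t+t\|\Delta g\|^2\le R_t,\qquad\|f-g\|\,\|\Delta g\|\le R_t.$$

The Cauchy–Schwarz inequality and $|z|\le1$ then give

$$\int|z|\,|\nabla g|^2\le\|zg\|\,\big\||\nabla g|^2/g\big\|\le3\big(\|zf\|+\|f-g\|\big)\|\Delta g\|\le6R_t.\tag{6}$$

Split $\nabla f=\nabla(f-g)+\nabla g$, insert Lemma 11, and integrate $\langle\nabla g,\nabla(zf)\rangle$ by parts:

$$\begin{aligned}\langle\nabla f,U\rangle={}&\langle\nabla(f-g),U\rangle+\langle\nabla g,U\mathbf 1_{G^c}\rangle-2\langle\Delta g,zf\rangle\\&-2\langle z\nabla g,\nabla(f-g)\rangle-2\int z|\nabla g|^2.\end{aligned}$$

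Both $\mathbf 1_{G^c}$ and $z^2$ are at most $|z|$. By (6), the five terms are therefore bounded in absolute value by

$$\sqrt{FR_t},\qquad\sqrt{6FR_t},\qquad2R_t,\qquad2\sqrt6\,R_t,\qquad12R_t.$$

Lemma 9 gives $|F-\tau|\le7\sqrt{FR_t}+38R_t$. Taking the infimum over $t$ proves (2). Finally, (3) follows from $7\sqrt{FR}\le F/2+49R/2$ and $\mathsf H^2\le D$. ∎

*Proof of Corollary 3.* In (i), sufficiency follows from (3) and necessity from (2).

For (ii), use $\omega_p(t)\le t^{\beta-1}S^2$ and take $t=(D/S^2)^{1/\beta}$. The case $D=0$ is trivial.

For (iii), integration by parts gives $\mathbb E|s|^2=-\mathbb E\,\nabla\!\cdot s\le dL$ and

$$\mathbb E|s|^4=-\mathbb E\,\nabla\!\cdot(|s|^2s)\le(d+2)L\,\mathbb E|s|^2\le(d+1)^2L^2.$$

Since $\Delta f=f\big(\frac12\nabla\!\cdot s+\frac14|s|^2\big)$, we get $\|\Delta f\|\le dL/2+(d+1)L/4\le dL$. Apply (ii) with $\beta=2$. ∎

## B Approximation and Lower Bounds

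Approximation by finite Gaussian mixtures in relative entropy is well studied; see Nguyen (2026). We include the simple version that we need.

**Lemma 12.** *Under (A), for every $t>0$ there is a finite mixture with centers in the support of $p$, all covariances equal to $2tI$, and $D\le tJ(p)$.*

*Proof.* Let $p_t=p*\kappa_{tI}$. Jensen's inequality gives $\log p_{2t}\ge(\log p_t)*\kappa_{tI}$. By de Bruijn's identity (Barron, 1986) and the bound $J(p_r)\le J(p)$,

$$\mathrm D_{\mathrm{KL}}(p\|p_{2t})\le h(p_t)-h(p)=\frac12\int_0^tJ(p_r)\,\mathrm dr\le\frac{tJ(p)}2.$$

Take probability measures $\mu_n$ with finite support inside that of $p$, converging weakly to $p$. Then $\log(\mu_n*\kappa_{2tI})\to\log p_{2t}$ pointwise. By tightness, these functions are bounded in absolute value by $C(1+|x|^2)$, uniformly in $n$. Dominated convergence completes the proof. ∎

*Proof of Proposition 1.* First let $c<\infty$. Minimize $D+cw^2/2$ jointly over $(\mathbf b,\mathbf u,w)$, where $A_m=w^2I$.

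A minimizer exists. Projecting the centers onto the cube does not decrease $q$ on the cube, so $(\mathbf b,\mathbf u)$ may be confined to a compact set. The objective is continuous and diverges as $w\to\infty$. It also diverges as $w\to0$, because

$$\mathcal L\ge\frac1{2w^2}\inf_{\mathbf b}\mathbb E\min_m|X-b_m|^2+\frac d2\log(2\pi w^2),$$

and the infimum is positive since $X$ has a density.

Let $w_M$ be the bandwidth of a minimizer. Every $(\mathbf b,\mathbf u)$ that is optimal for this frozen bandwidth also gives a joint minimizer. Differentiating in $w^2$ and using (1) shows that $\tau=c$. By Lemma 12, the minimal value tends to zero as $M\to\infty$, so $D\to0$. Now (3) shows that $F$ is bounded, and (2) gives $F\to c$.

For $c=\infty$, let $c$ grow sufficiently slowly with $M$. ∎

*Proof of Proposition 4.* Let $\phi$ be the standard normal density. For $k\ge2$, put $a=k^{-\beta}$ and

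$$p_k(x)=\phi(x)(1+a\sin kx).$$

The function $\sqrt{p_k}-\sqrt\phi$ has $L^2$ norm $O(a)$, and its second derivative has norm $O(ak^2)$. By interpolation, $S=O(1+ak^\beta)=O(1)$. The choice $q=\phi$ has $D\le\chi^2(p_k\|\phi)\le a^2$. Minimizing over $t\ge0$ in (1) then enforces $\tau\le0$.

Let $q$ be any $M$-kernel mixture. The function $q(x)(\hat s(x)+x)$ is a sum of $M$ terms $P_me^{Q_m}$, where $P_m,Q_m$ are polynomials with $\deg P_m\le1$ and $\deg Q_m\le2$. Such a sum either vanishes identically or has at most $2^{M+1}$ real zeros. To see this, suppose that all $\deg P_m<n$, divide by $e^{Q_M}$, and differentiate $n$ times. This leaves $M-1$ terms with degrees below $2n$. If their sum vanishes identically, the quotient was a polynomial of degree below $n$. Otherwise Rolle's theorem and induction apply.

Consequently, $\hat s(x)+x$ does not change sign on any but at most $2^{M+1}$ of the $\lfloor k/2\pi\rfloor$ consecutive periods of $\cos kx$ in $[0,1]$. On the other hand,

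$$s(x)+x=\frac{ak\cos kx}{1+a\sin kx}.$$

On half of each period without a sign change, we therefore have $|s-\hat s|\ge\frac23ak|\cos kx|$. Since $p_k\ge\phi(1)/2$ on $[0,1]$, it follows that $F\ge ca^2k^2=ck^{2-2\beta}$ for $k\ge k_0(M)$. ∎

## C Bounding the Sampling Error

**Lemma 13.** *In the setting of Theorem 5, with probability at least $1-\delta$, the sample means of $\log q_\theta$ and $\Delta q_\theta/q_\theta$ are within $\varepsilon$ of their expectations for all $\theta\in\Theta_{M,w}$.*

*Proof.* Put $\Lambda=d/w^2$ and $P_m=A_m^{-1}$. On the cube,

$$Q_m=\tfrac12(x-b_m)^\top P_m(x-b_m)\in[0,\Lambda/2],\qquad T_m=|P_m(x-b_m)|^2-\operatorname{tr}P_m\in[-\Lambda^2,\Lambda^2].$$

Up to an additive constant, which cancels, $\log q_\theta$ equals $\ell=\log\sum_me^{c_m-Q_m}$, where $\max_mc_m=0$. Also $\Delta q_\theta/q_\theta=\sum_mr_mT_m$, where $r$ is the softmax of $(c_m-Q_m)_m$. Both functions have oscillation at most $2\Lambda^2$ on the cube.

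Raise every $c_m$ to at least $-\Lambda-2\log N$. This adds at most $e^{-\Lambda}/N$ to a sum that is at least $e^{-\Lambda/2}$. So $\ell$ changes by at most $1/N$, and $r$ by at most $2/N$ in the $\ell_1$ norm.

The parameters $(c_m,b_m,w^2P_m)_m$ now consist of at most $3Md^2$ numbers, each in an interval of length $2\Lambda+2\log N$. Suppose that two admissible parameter vectors differ by at most $1/(d\Lambda N)$ in each coordinate. Uniformly on the cube, their functions $c_m-Q_m$ then differ by $O(1/N)$, and their functions $T_m$ by $O(\Lambda^2/N)$. Hence $\ell$ and $\sum_mr_mT_m$ differ by $O(\Lambda^2/N)$.

Both function classes thus have uniform $O(\Lambda^2/N)$-nets whose log-cardinality is $O(Md^2\log(2\Lambda N))$. Hoeffding's inequality and the union bound finish the proof. ∎

*Proof of Theorem 5.* Work on the event of Lemma 13. Widening all kernels preserves $\Theta_{M,w}$. By the empirical version of (1), the sample mean of $\Delta q/q$ is therefore nonpositive at a local minimizer. So $\tau\le\varepsilon$, and (3) gives the first claim.

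At a global minimizer, uniform closeness of $\widehat h$ and $\mathcal L$ gives

$$-\varepsilon\le\widehat h-h(X)\le D^*_{M,w}+\varepsilon,\qquad D\le D^*_{M,w}+2\varepsilon.$$

Each mixture from Lemma 12 lies in $\Theta_{M,w}$ once $M$ is large and $w$ is small, so $D^*_{M,w}\to0$. The last condition of the theorem gives $\varepsilon\to0$. ∎

## D The Bias During Training

*Proof of Lemma 6.* Stationarity in $b_m$ and $A_m$ gives the usual likelihood equations

$$\mathbb E[r_m(X-b_m)]=0,\qquad\mathbb E[r_m(X-b_m)(X-b_m)^\top]=\mathbb E[r_m]\,A_m,$$

where $r_m$ stands for $r_m(X)$. For $v\in\mathcal V_\theta$,

$$\nabla\!\cdot v+v\cdot\hat s=\frac{\nabla\!\cdot(q_\theta v)}{q_\theta}=\sum_mr_m\Big(\operatorname{tr}B_m-\big(a_m+B_m(x-b_m)\big)^\top A_m^{-1}(x-b_m)\Big).$$

By the likelihood equations, each summand has mean zero. Under (A), the bound (5) permits an integration by parts, which gives $\mathbb E[v\cdot(\hat s-s)]=0$. Since $\hat s\in\mathcal V_\theta$, it is the projection of $s$. ∎

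*Proof of Theorem 7.* Write $\dot X_t=v_t(X_t)$ and $\hat s_t=\nabla\log q_{\theta_t}$. By (5), the flow consists of diffeomorphisms, and $|X_t|\le C(1+|X_0|)$. Liouville's formula and a change of variables give

$$h(X_t)=h(X_0)+\int_0^t\mathbb E[\nabla\!\cdot v_r(X_r)]\,\mathrm dr.\tag{7}$$

The curve $t\mapsto X_t$ is Lipschitz in the space $L^2$ of random vectors, with derivative $v_t(X_t)$ for almost every $t$. By the growth bounds, $\mathcal L(Y,\theta)=-\mathbb E\log q_\theta(Y)$ is continuously differentiable in $Y\in L^2$ and $\theta$. It is Lipschitz in $Y$ on bounded sets, uniformly over compact sets of $\theta$.

If $\theta_t$ is Lipschitz, then so is $D_t$. The chain rule and (7) give, almost everywhere,

$$\dot D_t=-\mathbb E\big[(\nabla\!\cdot v_t+v_t\cdot\hat s_t)(X_t)\big]+\nabla_\theta\mathcal L\cdot\dot\theta_t.\tag{8}$$

Along (4), the first term equals $\lambda\tau$.

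(a) For a Lipschitz stationary path, the second term of (8) is zero, and the first vanishes by Lemma 6.

For a path of global minimizers, $e(t)=\mathcal L(X_t,\theta_t)$ is a minimum of uniformly Lipschitz functions, and so is Lipschitz. We have $e(t')\le\mathcal L(X_{t'},\theta_t)$, with equality at $t'=t$. Wherever $e$ and $X$ are both differentiable, the two sides therefore have the same derivative at $t'=t$. This gives (8) without its last term, and Lemma 6 again yields $\dot D_t=0$.

The formula for $h(X_T)$ follows from (7) and $\tau=0$.

(b) Here $\theta_t$ is Lipschitz, because $\nabla_\theta\mathcal L$ is bounded along the path. By (1),

$$|\tau|=2\Big|\sum_m\operatorname{tr}\nabla_{A_m}\mathcal L\Big|\le2\sqrt{Md}\,|\nabla_\theta\mathcal L|.$$

Hence (8) gives

$$\dot D_t\le2|\lambda|\sqrt{Md}\,|\nabla_\theta\mathcal L|-\eta|\nabla_\theta\mathcal L|^2\le\lambda^2Md/\eta.\qquad∎$$

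*Proof of Proposition 8.* Suppose that no such $p$ exists. Let $\varphi\in C_c^\infty$ satisfy

$$\int\varphi\kappa=\int\varphi\kappa'=\int\varphi\,(x\kappa)'=0.$$

For small $\epsilon$, the function $p=(1+\epsilon\varphi)\kappa$ is a density satisfying (A), and $(0,1)$ is stationary for it. Hence $0=\tau=\epsilon\int\varphi\kappa''$.

A linear functional that vanishes on the common kernel of finitely many others lies in their span. Therefore

$$\kappa''=c_0\kappa+c_1\kappa'+c_2(x\kappa)'.$$

Integrating over $\mathbb R$ gives $c_0=0$. Integrating from $-\infty$ then gives $\kappa'=(c_1+c_2x)\kappa$, so $\kappa$ is Gaussian. ∎
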